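# A SHORT CONVERGENCE PROOF FOR DATA-DRIVEN MATHEMATICAL PROGRAMS WITH DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS AND THEIR DC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhang and Chen proved that the optimal values and solutions of a data-driven program with a distributionally robust chance constraint converge, even when the worst-case probability is discontinuous. They assume that the decision set is compact, that the ambiguity sets converge in the pseudometric generated by the violation events, and that some optimal solution is a limit of strictly feasible points. We give a shorter, self-contained proof, which uses one nested family of closed sets and one strictly feasible point. Their weak compactness and Lipschitz assumptions are not needed. The same sets yield their three theorems on DC approximation, under no additional hypotheses. In the last of these, two inner limits must be read as upper limits, since an example shows that they need not exist.

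**Key words.** Chance constraints, ambiguity sets, convergence analysis, well-posedness, DC approximation

**AMS subject classifications.** 90C15, 90C31

## 1. Introduction.

The subject of this paper is the mathematical program with a distributionally robust chance constraint (MPDRCC)

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \inf_{P\in\mathcal P}P(g(x,\xi)\le 0)\ge 1-\alpha, \tag{1.1}$$

together with its data-driven counterpart

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \inf_{P\in\mathcal P_N}P(g(x,\xi)\le 0)\ge 1-\alpha. \tag{1.2}$$

The following conditions are in force throughout. The set $X\subset\mathbb R^n$ is nonempty and closed, $\Xi\subset\mathbb R^k$ is Borel, and $f:X\to\mathbb R$ is continuous. The function $g:X\times\Xi\to\mathbb R$ is lower semicontinuous in $x$ and Borel in $\xi$. The ambiguity sets $\mathcal P$ and $\mathcal P_N$ are nonempty sets of probability measures on $\Xi$. The question is whether solutions of (1.2) approach those of (1.1) when $\mathcal P_N$ approaches $\mathcal P$.

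For a single distribution, Pagnoncelli, Ahmed and Shapiro [9] proved consistency of the sample average approximation when an optimal solution is a limit of strictly feasible points. Peña-Ordieres, Luedtke and Wächter [10] adapted that argument to smoothed constraints with continuously distributed $g(x,\xi)$. Approximation by a difference of convex (DC) functions was proposed by Hong, Yang and Zhang [4]. Tian and Royset [13] obtain stability by relaxing the approximating problem and using epi-convergence.

For MPDRCC, Guo, Xu and Zhang [3] established convergence when the worst-case probability is continuous in $x$. Sun, Zhang and Chen [12, Theorem 3.1] removed the continuity assumption, and then analysed a DC approximation [12, Theorems 4.1–4.3]. Lei and Mehrotra [7] later gave rates for a related model, under density bounds and Lipschitz dependence of the optimal value on the risk level.

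Our aim is a simpler proof of the theorem of Sun, Zhang and Chen. The earlier proofs known to us pass to the limit along approximate solutions and bound the optimal value from each side separately. In [10, Theorem 3.5], which follows [9], the lower bound uses cluster points, the upper bound uses a diagonal sequence, and the solution sets need a third argument. In [12], one first proves that the worst-case violation probability is lower semicontinuous. Cluster points of solutions of (1.2) are then compared with cluster points of solutions of a family of tightened problems. The DC results in [12] have separate proofs, based on graphical convergence, Aumann expectations and results of [3, 11].

We replace these steps by a set inclusion. A point is optimal for (1.1) when it meets bounds on the objective, on the constraint function and on the probability. Relaxing all three bounds by $t$ gives closed sets $K_t$ that shrink to the solution set. It then suffices to check, by two inequalities, that solutions of (1.2) lie in $K_t$.

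Sets of this kind are classical in the theory of well-posedness; see Levitin and Polyak [8], Furi and Vignoli [2], and Huang and Yang [5]. Nested relaxations of chance-constrained feasible sets appear in Cui, Liu and Pang [1]. Closedness of a chance-constrained set is standard (see, e.g., [6, Appendix D]), and our uses of Fatou's lemma and of strict feasibility follow [9, 12]. What we add is the observation that these tools alone suffice. Specifically:

- (i) We prove [12, Theorem 3.1] without subsequences of solutions, auxiliary optimization problems or imported stability results. We keep compactness of $X$, convergence of the ambiguity sets and the strict feasibility condition. We drop weak compactness, the Lipschitz conditions and the assumed solvability of (1.2).
- (ii) We derive [12, Theorems 4.1–4.3] in a few lines each. Their Theorem 4.2 turns out to be a special case of Theorem 3.1. Their Theorem 4.3 needs a small correction: two inner limits must be upper limits.

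Section 2 contains an example and the distance between ambiguity sets. Section 3 proves the main theorem, and Section 4 treats the DC approximation. Our theorems carry the same numbers as their counterparts in [12].

We write $\mathscr P(\Xi)$ for the Borel probability measures on $\Xi$, "cl" for closure, and $(s)_+=\max\{s,0\}$. For subsets of $\mathbb R^n$, $d(x,B)=\inf_{z\in B}\|x-z\|$ and $\mathbb D(A,B)=\sup_{x\in A}d(x,B)$. "Open" means open relative to $X$, and $\inf\emptyset=+\infty$.

## 2. A motivating example and preliminaries.

**2.1. A motivating example.** The relaxed solution sets can behave well even where the probability function jumps.

EXAMPLE 2.1. Let $X=[0,2]$, $\Xi=\{0,1\}$, $f(x)=x$, $g(x,\xi)=\xi-x$, $\alpha=0.5$ and $\mathcal P=\{P:0.6\le P(\xi=1)\le0.7\}$. The worst-case violation probability is $0.7$ on $[0,1)$ and $0$ on $[1,2]$, so it jumps at the optimal solution $x=1$. For $0<t<0.2$, the relaxed conditions

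$$f(x)\le 1+t,\qquad P(g(x,\xi)>t)\le \alpha+t\quad\text{for all }P\in\mathcal P$$

describe the interval $[1-t,1+t]$. These intervals are closed and shrink to the solution.

**2.2. Distance between ambiguity sets.** A family $\mathscr G$ of measurable functions from $\Xi$ to $[0,1]$ defines the pseudometric

$$\mathsf{dl}_{\mathscr G}(P,Q):=\sup_{h\in\mathscr G}\big|\mathbb E_P[h]-\mathbb E_Q[h]\big|$$

and the Hausdorff distance

$$\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_{\mathscr G}):=\max\Big\{\sup_{P\in\mathcal P}\inf_{Q\in\mathcal P_N}\mathsf{dl}_{\mathscr G}(P,Q),\ \sup_{Q\in\mathcal P_N}\inf_{P\in\mathcal P}\mathsf{dl}_{\mathscr G}(P,Q)\Big\}.$$

## 3. Convergence analysis of the data-driven problem.

The constraints of (1.1) and (1.2) read $v(x)\le\alpha$ and $v_N(x)\le\alpha$, where

$$v(x):=\sup_{P\in\mathcal P}P(g(x,\xi)>0),\qquad v_N(x):=\sup_{P\in\mathcal P_N}P(g(x,\xi)>0).$$

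Denote the feasible set, optimal value and solution set of (1.1) by $\mathcal F^*,\vartheta^*,\mathcal S^*$, and those of (1.2) by $\mathcal F_N,\vartheta_N,\mathcal S_N$. Put $\mathcal F_s:=\{x\in X:v(x)<\alpha\}$ and

$$\delta_N:=\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_{\mathscr G_1}),\qquad \mathscr G_1:=\{\mathbb 1_{\{g(x,\cdot)>0\}}:x\in X\}.$$

For $P\in\mathcal P$ and $Q\in\mathcal P_N$ we have $P(g(x,\xi)>0)\le v_N(x)+\mathsf{dl}_{\mathscr G_1}(P,Q)$. Taking the infimum over $Q$ and then the supremum over $P$ gives $v(x)\le v_N(x)+\delta_N$. By symmetry,

$$|v_N(x)-v(x)|\le\delta_N\qquad\text{for all }x\in X. \tag{3.1}$$

ASSUMPTION 3.1. *(a) $X$ is compact; (b) $\operatorname{cl}\mathcal F_s\cap\mathcal S^*\ne\emptyset$; (c) $\delta_N\to0$.*

All three conditions are among the hypotheses of [12, Theorem 3.1]. Our arguments are deterministic. If $\mathcal P_N$ is random and (c) holds almost surely, as in [12], then the conclusions hold almost surely.

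For $t>0$ define

$$K_t:=\big\{x\in X:\ f(x)\le\vartheta^*+t,\ \ P(g(x,\xi)>t)\le\alpha+t\ \text{ for all }P\in\mathcal P\big\}. \tag{3.2}$$

LEMMA 3.1. *The sets $K_t$ are closed, they decrease as $t\downarrow0$, and their intersection is $\mathcal S^*$. If $X$ is compact, then every open set $U\supset\mathcal S^*$ contains some $K_t$.*

*Proof.* Let $x_j\to x$ in $X$ and $t\ge0$. If $g(x,\xi)>t$, then $g(x_j,\xi)>t$ for all large $j$. By Fatou's lemma,

$$P(g(x,\xi)>t)\le\liminf_{j\to\infty}P(g(x_j,\xi)>t)\qquad\text{for every }P\in\mathscr P(\Xi). \tag{3.3}$$

Hence each inequality in (3.2) defines a closed set. Each also holds on $\mathcal S^*$ and becomes stricter as $t$ decreases. If $x$ lies in every $K_t$, then letting $t\downarrow0$ gives $f(x)\le\vartheta^*$ and $P(g(x,\xi)>0)\le\alpha$ for each $P\in\mathcal P$, so $x\in\mathcal S^*$. Finally, if $X$ is compact, the nested compact sets $K_t\setminus U$ have empty intersection, so one of them is empty. ∎

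We can now prove the main theorem.

THEOREM 3.1. *Under Assumption 3.1, every open set $U\supset\mathcal S^*$ satisfies*

$$\emptyset\ne\mathcal S_N\subset U\qquad\text{for all large }N. \tag{3.4}$$

*In particular, (i) $\vartheta_N\to\vartheta^*$; (ii) $\mathbb D(\mathcal S_N,\mathcal S^*)\to0$; (iii) $\mathbb D(\mathcal F_N,\mathcal F^*)\to0$.*

*Proof.* Choose $t>0$ with $K_t\subset U$. By (b) and the continuity of $f$, there is $y\in X$ with $v(y)<\alpha$ and $f(y)\le\vartheta^*+t$. By (c), all large $N$ satisfy

$$\delta_N\le\min\{t,\ \alpha-v(y)\}. \tag{3.5}$$

For such $N$, (3.1) gives $y\in\mathcal F_N$. The set $\mathcal F_N$ is compact, by (a) and the case $t=0$ of (3.3), so $\mathcal S_N\neq\emptyset$. For every $x\in\mathcal S_N$ and $P\in\mathcal P$,

$$f(x)\le f(y)\le\vartheta^*+t,\qquad P(g(x,\xi)>t)\le v(x)\le v_N(x)+\delta_N\le\alpha+t.$$

Thus $\mathcal S_N\subset K_t\subset U$, which is (3.4).

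Assertions (i) and (ii) follow together by applying (3.4) to

$$U_r:=\{x\in X:\ d(x,\mathcal S^*)<r,\ |f(x)-\vartheta^*|<r\},\qquad r>0. \tag{3.6}$$

Assertion (iii) is (ii) for the objective $f\equiv0$, for which (b) holds because $\mathcal F_s\ne\emptyset$. ∎

This completes the proof of [12, Theorem 3.1], whose conclusions are (i) and (ii). Note that the threshold in (3.5) depends only on $U$ and problem (1.1), so it serves for every sequence $\{\mathcal P_N\}$.

An instance in which (b) and convergence both fail is given in [12, Example 3.1]. In our setting, with $0<\alpha<1$, the failure of (b) always permits this.

EXAMPLE 3.1. Suppose that $X$ is compact, $0<\alpha<1$, $\mathcal S^*\neq\emptyset$, and (b) fails. Take the contamination neighbourhoods familiar from robust statistics,

$$\mathcal P_N:=\{(1-\tfrac1N)P+\tfrac1NQ:\ P\in\mathcal P,\ Q\in\mathscr P(\Xi)\},$$

for which $\delta_N\le1/N$. Let $x\in\mathcal F_N$. If $g(x,\cdot)\le0$ on $\Xi$, then $v(x)=0<\alpha$. Otherwise, a point mass $Q$ at a violating $\xi$ gives $(1-\frac1N)v(x)+\frac1N\le\alpha$, which again forces $v(x)<\alpha$. So every $\mathcal F_N$ lies in $\operatorname{cl}\mathcal F_s$. This is a compact subset of the closed set $\mathcal F^*$, and it misses $\mathcal S^*$. Therefore $\inf_N\vartheta_N>\vartheta^*$.

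## 4. DC approximation of MPDRCC.

**4.1. The DC approximation.** For $\epsilon>0$, the indicator $\mathbb 1_{\{s>0\}}$ is replaced in [12] by

$$\Psi(s,\epsilon):=\frac{(s)_+-(s-\epsilon)_+}{\epsilon}=\min\Big\{1,\frac{(s)_+}{\epsilon}\Big\}.$$

The second expression shows that

$$\mathbb 1_{\{s>\epsilon\}}\le\Psi(s,\epsilon)\le\mathbb 1_{\{s>0\}}. \tag{4.1}$$

The approximating problem is

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad v^\epsilon(x):=\sup_{P\in\mathcal P}\mathbb E_P[\Psi(g(x,\xi),\epsilon)]\le\alpha. \tag{4.2}$$

Write $\mathcal F^\epsilon,\vartheta^\epsilon,\mathcal S^\epsilon$ for its feasible set, optimal value and solution set. The next theorem does not use Assumption 3.1.

THEOREM 4.1. *For every $\epsilon>0$ we have $\mathcal S^\epsilon\subset K_\epsilon$. Consequently, if $x^\epsilon\in\mathcal S^\epsilon$, then every cluster point of $x^\epsilon$ as $\epsilon\downarrow0$ belongs to $\mathcal S^*$. That is, $\limsup_{\epsilon\downarrow0}\mathcal S^\epsilon\subset\mathcal S^*$.*

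*Proof.* Let $x\in\mathcal S^\epsilon$. The right inequality in (4.1) gives $\mathcal F^*\subset\mathcal F^\epsilon$, so $f(x)\le\vartheta^*$. The left one gives $P(g(x,\xi)>\epsilon)\le\alpha$ for all $P\in\mathcal P$. Hence $x\in K_\epsilon$. Since the sets $K_t$ are closed and nested, a cluster point lies in all of them, and so in $\mathcal S^*$. ∎

**4.2. Convergence analysis of the data-driven DC problem.** Substituting $\mathcal P_N$ for $\mathcal P$ in (4.2) gives

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad v_N^\epsilon(x):=\sup_{P\in\mathcal P_N}\mathbb E_P[\Psi(g(x,\xi),\epsilon)]\le\alpha, \tag{4.3}$$

with feasible set $\mathcal F_N^\epsilon$, optimal value $\vartheta_N^\epsilon$ and solution set $\mathcal S_N^\epsilon$. Put $\mathcal F_s^\epsilon:=\{x\in X:v^\epsilon(x)<\alpha\}$ and

$$\delta_N^\epsilon:=\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_{\mathscr G^\epsilon}),\qquad\mathscr G^\epsilon:=\{\Psi(g(x,\cdot),\epsilon):x\in X\}.$$

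ASSUMPTION 4.1. *(a) $X$ is compact; (b) $\operatorname{cl}\mathcal F_s^\epsilon\cap\mathcal S^\epsilon\ne\emptyset$; (c) $\delta_N^\epsilon\to0$ as $N\to\infty$.*

These conditions are among the hypotheses of [12, Theorem 4.2]. The Lipschitz, integrability and weak compactness conditions imposed there are omitted.

THEOREM 4.2. *Fix $\epsilon>0$ and let Assumption 4.1 hold. Every open set $U\supset\mathcal S^\epsilon$ satisfies $\emptyset\ne\mathcal S_N^\epsilon\subset U$ for all large $N$. Moreover, as $N\to\infty$, (i) $\mathbb D(\mathcal F_N^\epsilon,\mathcal F^\epsilon)\to0$; (ii) $\vartheta_N^\epsilon\to\vartheta^\epsilon$; (iii) $\mathbb D(\mathcal S_N^\epsilon,\mathcal S^\epsilon)\to0$.*

The proof reads $\Psi(\cdot,\epsilon)$ as the distribution function of an independent noise. This view of a smoothed indicator is standard in kernel estimation; see [10, Section 2.1].

*Proof.* Let $\lambda$ be the uniform distribution on $[0,1]$. On the enlarged space $\Xi\times[0,1]$, set $\tilde g(x,(\xi,u)):=g(x,\xi)-\epsilon u$. This function is lower semicontinuous in $x$ and Borel in $(\xi,u)$. Since $\lambda\{u:s-\epsilon u>0\}=\Psi(s,\epsilon)$, Fubini's theorem gives

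$$(P\otimes\lambda)\big(\tilde g(x,\cdot)>0\big)=\mathbb E_P[\Psi(g(x,\xi),\epsilon)].$$

So (4.2) and (4.3) are exactly (1.1) and (1.2) for the function $\tilde g$ and the ambiguity sets $\{P\otimes\lambda:P\in\mathcal P\}$ and $\{P\otimes\lambda:P\in\mathcal P_N\}$. By the same identity, the distance $\delta_N$ for these data equals $\delta_N^\epsilon$. Apply Theorem 3.1. ∎

THEOREM 4.3. *Suppose that $\mathcal S^*\ne\emptyset$ and that Assumption 4.1 holds for all sufficiently small $\epsilon>0$. Then*

*(i) $\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\mathbb D(\mathcal F_N^\epsilon,\mathcal F^*)=0$;*

*(ii) $\lim_{\epsilon\downarrow0}\lim_{N\to\infty}\vartheta_N^\epsilon=\vartheta^*$;*

*(iii) $\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\mathbb D(\mathcal S_N^\epsilon,\mathcal S^*)=0$.*

*Proof.* Fix $r>0$ and take $U_r$ from (3.6). By Theorem 4.1 and Lemma 3.1, $\mathcal S^\epsilon\subset K_\epsilon\subset U_r$ for all small $\epsilon$. For each such $\epsilon$, Theorem 4.2 gives $\emptyset\neq\mathcal S_N^\epsilon\subset U_r$ for all large $N$. Hence $\mathbb D(\mathcal S_N^\epsilon,\mathcal S^*)\le r$ and $|\vartheta_N^\epsilon-\vartheta^*|<r$. The inner limit in (ii) exists by Theorem 4.2, so (ii) and (iii) follow. Assertion (i) is (iii) for $f\equiv0$, for which the hypotheses still hold. ∎

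*Remark* 4.1. If $\delta_N^\epsilon\to0$ almost surely for each small $\epsilon$, then one null set serves for all of them. Indeed, $|\Psi(s,\epsilon)-\Psi(s,\epsilon')|\le|\epsilon-\epsilon'|/\epsilon$ gives $\delta_N^\epsilon\le\delta_N^{\epsilon'}+2|\epsilon-\epsilon'|/\epsilon$, so it is enough to have convergence for rational $\epsilon'$. Thus Theorem 4.3 also holds in the almost sure form.

In [12], assertions (i) and (iii) are written with $\lim_{N\to\infty}$. Our statement coincides with that one whenever those limits exist. The following example satisfies all the hypotheses of [12, Theorem 4.3] and shows that they may not exist.

EXAMPLE 4.1. Let $X=[0,1]$, $\Xi=\{0,1\}$, $f\equiv0$, $\alpha=1/4$ and

$$g(x,\xi)=\xi\varphi(x),\qquad\varphi(x):=\int_0^x(\sin(1/s))_+\,ds.$$

The function $\varphi$ is Lipschitz, nondecreasing and positive on $(0,1]$. For $j\ge1$, it has a constant value $c_j$ on $[a_j,b_j]:=\big[\frac1{2j\pi},\frac1{(2j-1)\pi}\big]$, and $c_j\to0$.

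Let $\mathcal P=\{P\}$ with $P(\xi=1)=\frac12$. Let $\mathcal P_N=\{P_N\}$ with $P_N(\xi=1)=p_N$, where $p_N=\frac12$ for even $N$ and $p_N=\frac12+\frac1{2N}$ for odd $N$. Then $\mathcal F^*=\mathcal S^*=\{0\}$. For every $\epsilon>0$ we have $0\in\mathcal F_s^\epsilon\cap\mathcal S^\epsilon$, $\delta_N^\epsilon\le\frac1{2N}$ and

$$v_N^\epsilon(x)=p_N\min\{1,\varphi(x)/\epsilon\}.$$

Take $\epsilon=2c_j$. For even $N$, the point $b_j$ is feasible for (4.3). For odd $N$, no point $x\ge a_j$ is feasible. Hence $\mathbb D(\mathcal F_N^\epsilon,\mathcal F^*)=\mathbb D(\mathcal S_N^\epsilon,\mathcal S^*)$ is alternately at least $b_j$ and at most $a_j$. It therefore has no limit in $N$, for arbitrarily small values of $\epsilon$.

## 5. Conclusion.

Under Assumption 3.1, convergence of the data-driven MPDRCC reduces to the inclusion $\mathcal S_N\subset K_t$. Fatou's lemma makes $K_t$ closed, compactness places it near the solution set, and one strictly feasible point gives the inclusion. The DC approximation needs no separate convergence theory. Its solutions lie in the same sets $K_t$, and for fixed $\epsilon$ it is itself an MPDRCC with one more random variable.
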